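# Max-Weight Is Necessary: Characterizing Convergent Client Scheduling in Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

Wireless federated learning (FL) systems choose their clients from reported losses, gradient norms, and channel states. The choice moves the model, and the model determines the next reports. Existing general guarantees either assume this feedback away or leave an error term that does not vanish. We determine which schedulers converge despite it. A scheduler may be randomized, have memory, and see every client's loss and gradient. We assume that it has a well-defined average response to constant reports, and we ask it to work alongside an arbitrary background loss. We prove that it reaches a unique model on every strongly convex problem if and only if its response is monotone in the losses, and we give the exact worst-case ambiguity when it is not. It also finds stationary points of every smooth non-convex problem if and only if its response is a max-weight rule. Several familiar rules fail these conditions and can oscillate forever on strongly convex quadratics. They include largest-norm selection and Clipper-Biased with unequal data weights. Finally, we repair Clipper-Biased and prove finite-time learning and power guarantees that account for the feedback.

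CCS Concepts: • **Computing methodologies** → **Machine learning**; **Distributed algorithms**; • **Networks**

Additional Key Words and Phrases: federated learning, biased client sampling, max-weight scheduling, monotone operators, stochastic network optimization

## 1 INTRODUCTION

Federated learning trains one model on data that remain with $N$ clients [15]. The usual goal is to minimize

$$f(w)=\sum_{n=1}^N p_nf_n(w),\tag{1}$$

where $f_n$ is the loss of client $n$ and the positive data weights $p_n$ sum to one. On a wireless uplink only a few clients can upload in each round. The server therefore collects cheap reports and favors clients with large updates [2], large losses [7], or a good combination of loss and speed [14].

Xu, Liang, Boudreau, and Sokun [25] combine such reports with channel states and power budgets in Clipper, a scheduler based on drift-plus-penalty optimization [16]. Its guarantee assumes that the randomness in the learning term is independent across rounds. As the authors note, losses and gradient norms depend on earlier sampling decisions, and they treat this dependence as weak. They give no convergence result for their loss-based variant, Clipper-Biased. The standard analysis of biased selection [7] bounds the error by a vanishing term plus a constant, so it does not say whether training has a limit.

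We ask which schedulers make training converge, and to what model. Our contributions are the following.

- We give a necessary and sufficient condition for a unique limit on strongly convex problems (Theorem 1). The average aggregation weights must be monotone in the losses. Consequently, gradient information can affect these weights only on a null set of loss vectors.
- We show that a scheduler meets this requirement and also works on non-convex problems exactly when it is a max-weight rule (Theorem 2). It then optimizes an explicit distributionally robust objective. If its response takes finitely many values, the first requirement alone forces this form.
- We give local tests for permanent oscillation on strongly convex problems (Theorem 3). They yield a complete classification of analytic responses and a dichotomy for rules that rank clients by loss. Clipper-Biased can fail with three clients.
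- We modify Clipper-Biased so that the model and the virtual queues descend one potential. This gives finite-time guarantees for non-convex losses and unknown channel statistics (Theorem 4).

Section 2 reviews earlier work. Section 3 states the model and the characterization, Section 4 applies it to three cases, and Section 5 concludes. The appendices contain the main proofs.

## 2 RELATED WORK

### 2.1 Client Sampling and Selection Bias

Unbiased methods use gradient norms or channel states to choose sampling probabilities and then divide by those probabilities [6, 17, 25]. Other analyses allow participation patterns or biases that are determined outside the training process [1, 24]. In these settings the model does not feed back into the mean aggregation weights.

Cho, Wang, and Joshi [7] analyze general biased selection for strongly convex losses, with the non-vanishing term mentioned above. Some particular rules are understood exactly. Selecting the largest losses is subgradient descent on an ordered loss [13], and superquantile aggregation minimizes a robust objective [18]. These works are the closest antecedents of our sufficiency results. It is also known that local steps and clipping can produce update fields that are not gradients [5, 22]. We know of no earlier necessary and sufficient condition for a general class of schedulers.

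### 2.2 Max-Weight Scheduling and Monotone Rules

Max-weight and drift-plus-penalty policies control networks without knowing their statistics [16, 23]. Their queues act as Lagrange multipliers [11], and they extend to time-varying convex objectives [26]. Theorem 4 combines this view with the Moreau envelope method of Davis and Drusvyatskiy [8].

Monotonicity and cyclic monotonicity characterize implementable allocation rules in mechanism design [3, 19, 21], and we use two theorems from that theory. Monotonicity and integrability also give convergence of evolutionary dynamics [10]. Our link between mean directions and sample paths follows the differential inclusion approach [4], and one of our examples is a relay oscillator of the kind studied in [12]. The new step is to turn a violation by an arbitrary scheduler into a learning problem on which that scheduler fails.

## 3 A GENERAL CHARACTERIZATION OF CONVERGENT SCHEDULERS

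### 3.1 System Model

There are $N\ge2$ clients, and the model dimension is $d\ge2N$. The bound on $d$ is used only in counterexamples. Besides $f_1,\dots,f_N$ there is a *background loss* $f_0$ that the scheduler neither sees nor controls. It may be a regularizer, the loss on server data, or the loss of another client (Remark 1).

All losses have Lipschitz gradients. They form a *smooth instance* if, for some $c>0$ and all large $\|w\|$,

$$\langle\nabla f_0(w),w\rangle\ge c\|w\|^2,\qquad \langle\nabla f_n(w),w\rangle\ge0\quad(n\ge1).$$

They form a *convex instance* if all of them are strongly convex. In that case $\mu$ denotes a strong convexity constant of $f_0$. Every convex instance is a smooth instance.

The *report* at $w$ is $r(w)=(\ell(w),G(w))$. Here $\ell(w)\in\mathbb R^N$ lists the client losses, and the columns $g_n$ of $G(w)\in\mathbb R^{d\times N}$ are their gradients. In round $t$ the scheduler uses the reports, the channel states, and its own history to choose aggregation weights $a^{(t)}\in[0,a_{\max}]^N$. The model becomes

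$$w^{(t+1)}=w^{(t)}-\eta_t\left(\nabla f_0(w^{(t)})+G(w^{(t)})a^{(t)}+\xi^{(t)}\right).\tag{2}$$

For example, Clipper-Biased uses $a_n^{(t)}=p_n$ for selected clients and zero for the others.

Write $\mathbb E_t$ for expectation given the history before round $t$. We assume

$$\|\xi^{(t)}\|\le C(1+\eta_t\|w^{(t)}\|),\qquad \|\mathbb E_t\xi^{(t)}\|\le C\eta_t(1+\|w^{(t)}\|).$$

This covers $J$ local SGD steps of size $\eta_t/J$ with bounded, unbiased gradient noise drawn after selection. The learning rates are $\eta_t=\bar\eta(t+t_0)^{-\gamma}$, with fixed $\bar\eta>0$ and $\gamma\in(1/2,1]$. A *run* is specified by its starting point and the offset $t_0\ge1$.

**Assumption 1 (Steady-state response).** *There is a dense set $\mathcal O$ of reports and a continuous map $q:\mathcal O\to[0,a_{\max}]^N$ with the following property. Let $\mathcal Q(r)$ be the convex hull of all limits of $q(r')$ as $r'\to r$ in $\mathcal O$. For every report $r$ and every $\epsilon>0$, there are $k\ge1$ and $\rho>0$ such that*

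$$\operatorname{dist}\left(\mathbb E_t\,\frac1k\sum_{i=t}^{t+k-1}a^{(i)},\ \mathcal Q(r)\right)\le\epsilon$$

*after every history that confines the reports of these $k$ rounds to within $\rho$ of $r$.*

We call $q$ the *response*. A memoryless scheduler over i.i.d. channels satisfies the assumption with $k=1$ if its mean weights are continuous in the report. The ranking rules in Section 4 also satisfy it, with $\mathcal Q$ accounting for ties.

Memory and Markov fading are allowed as well. It suffices that, for each fixed report, the scheduler and channel form a finite irreducible chain whose transition probabilities and mean weights are continuous in the report.

### 3.2 Convergence Requirements

The set of mean update directions is

$$\mathcal D(w)=\nabla f_0(w)+G(w)\mathcal Q(r(w)).$$

We call $w$ a *rest point* if $0\in\mathcal D(w)$. The following definitions do not prescribe any objective for the scheduler.

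- A scheduler is *reproducible* if every convex instance has a point to which every run converges almost surely.
- It *settles* on an instance if almost every run has a rest point among its limit points. For unbiased sampling this is the usual property $\liminf_t\|\nabla(f_0+f)(w^{(t)})\|=0$.
- It *oscillates* on an instance if, from some starting point, the run stays forever in a fixed compact set without rest points, with probability tending to one as $t_0\to\infty$.

An oscillating run keeps moving by a fixed distance, however small the learning rates are (Lemma 2 in Appendix A).

### 3.3 Necessary and Sufficient Conditions

Define the *defect* of the scheduler by

$$\delta=\sup_{(\ell,G),(\ell',G')\in\mathcal O}\ \langle q(\ell,G)-q(\ell',G'),\ \ell'-\ell\rangle\ \in[0,\infty].\tag{3}$$

The response is *monotone* if $\delta=0$.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) Every convex instance has a rest point. For each rest point $w^*$, every run satisfies*

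$$\limsup_{t\to\infty}\|w^{(t)}-w^*\|^2\le\delta/\mu\quad\text{almost surely}.$$

*(b) For every $0<\delta'<\delta$, there is a convex instance with two balls more than $\sqrt{\delta'/\mu}$ apart, each containing a rest point. A run started at the center of either ball stays in it with probability tending to one as $t_0\to\infty$.*

*Hence a scheduler is reproducible if and only if its response is monotone. In that case, for almost every $\ell$, the set $\mathcal Q(\ell,G)$ is a single point that does not depend on $G$.*

*Proof.* See Appendix B. □

We call the scheduler *max-weight* if there is a cost function $c:[0,a_{\max}]^N\to\mathbb R\cup\{\infty\}$ such that

$$q(\ell,G)\in\arg\max_{q'}\ \{\langle q',\ell\rangle-c(q')\}\quad\text{for all }(\ell,G)\in\mathcal O,\tag{4}$$

with a finite maximum. The cost can encode airtime, power budgets, and the achievable participation rates.

**Theorem 2.** *Suppose Assumption 1 holds. A scheduler is reproducible and settles on every smooth instance if and only if it is max-weight. Its rest points are then the stationary points of*

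$$F(w)=f_0(w)+\sup_q\Big\{\sum_{n=1}^Nq_nf_n(w)-c(q)\Big\}.\tag{5}$$

*A reproducible scheduler that is not max-weight oscillates on some smooth instance. If the response takes finitely many values, reproducibility alone implies that the scheduler is max-weight.*

*Proof.* See Appendix C. □

Unbiased sampling is the special case in which $c$ is finite only at $p$.

### 3.4 Oscillation on Strongly Convex Problems

A designer might accept several possible limits as long as each run converges. The next theorem shows that two kinds of local violation rule out even this. We call a square matrix $M$ *nonnegative* if $x^\top Mx\ge0$ for all $x$, whether or not it is symmetric.

**Theorem 3.** *Suppose Assumption 1 holds, and let $r_0=(\ell,G)$ be a report with $\operatorname{rank}G=N$. The scheduler oscillates on some convex instance in each of the following cases.*

*(i) Near $r_0$, the response equals a constant $q^+$ where $\phi>0$ and a different constant $q^-$ where $\phi<0$. Here $\phi$ is $C^1$, $\phi(r_0)=0$, and $(\partial_\ell\phi,\partial_G\phi)$ at $r_0$ is not a multiple of $(q^+-q^-,0)$.*

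*(ii) The response is $C^1$ near $r_0$. At $r_0$, either $\partial_Gq\ne0$, or $\partial_\ell q$ is neither symmetric nor nonnegative.*

*In case (i), all losses can be taken quadratic.*

*Proof.* See Appendix D. □

Call a response a *gradient* if $q(\ell,G)=\nabla W(\ell)$ for some function $W$.

**Corollary 1.** *Responses that are real analytic on the whole report space are classified as follows.*

| Response | Convex instances | Smooth instances |
|---|---|---|
| Monotone and a gradient | Unique limit | Always settles |
| Monotone, not a gradient | Unique limit | Can oscillate |
| A gradient, not monotone | Always settles, not reproducible | Always settles |
| Neither | Can oscillate | Can oscillate |

*Proof.* The first two rows follow from Theorems 1 and 2. For a gradient response, $\mathcal D(w)$ is the gradient of $f_0(w)+W(\ell(w))$, so Lemma 2(iii) and Theorem 1 give the third row.

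For the last row, suppose Theorem 3(ii) never applies. Full-rank reports are dense, so $q$ depends only on $\ell$. If $q$ is not monotone, its Jacobian fails to be nonnegative on some open set. The Jacobian must be symmetric there, and by analyticity it is symmetric everywhere. Thus $q$ is a gradient. □

**Remark 1.** The counterexamples use only the map $\mathcal D$ and the noise bounds on a compact set. They therefore need no server loss in any of the following situations.

- The scheduler is memoryless, and one more client is unreachable in a random half of the rounds and is served alone, with a fixed weight, in the others. This client can carry $f_0$, and $\mathcal D$ is merely halved.
- One more client is selected in every round with a fixed weight.
- The response depends only on $\ell$, is unchanged by a common shift of the losses, and has constant total weight $s>0$. Adding $f_0/s$ to every client loss then reproduces $\mathcal D$.

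## 4 CASE STUDIES

### 4.1 Case One: Selection by Gradient Information

**Corollary 2.** *If the response does not depend on the losses, the scheduler is reproducible if and only if the response is constant. Moreover, each of the following rules oscillates on some convex instance:*

- *selecting the $m$ largest gradient norms, where $1\le m<N$, and aggregating with weights $p_n$;*
- *sampling one client with probability proportional to its gradient norm, without dividing by that probability;*
- *clipping each client's gradient to a fixed norm.*

*Proof.* In (3) the vector $\ell'-\ell$ is arbitrary, so $\delta=\infty$ unless the response is constant. For the first rule, take a full-rank report at which exactly two clients $i,j$ tie for the last place. Theorem 3(i) applies with $\phi=\|g_i\|-\|g_j\|$. The other two responses are $C^1$ with $\partial_Gq\ne0$ at some full-rank report, so Theorem 3(ii) applies. □

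Thus a reproducible scheduler that uses only gradient information must cancel its effect on the mean weights. Optimal client sampling [6] and Clipper-Unbiased [25] do this by dividing by the sampling probabilities.

### 4.2 Case Two: Ranking by Loss

Consider a rule that selects the $m$ clients with the largest scores $s_n(\ell_n)$ and aggregates with weights $p_n$. Assume that $1\le m<N$ and that each $s_n$ is an increasing $C^1$ diffeomorphism of $\mathbb R$.

**Corollary 3.** *Either there are constants $c_n$ and a common increasing function $\psi$ with*

$$s_n(x)=\psi(p_nx-c_n)\quad\text{for all }n,\tag{6}$$

*and the rule is max-weight, or the rule oscillates on an instance of strongly convex quadratics.*

*Proof.* Under (6), the selected set $S$ maximizes $\sum_{n\in S}(p_n\ell_n-c_n)$, which is (4).

Conversely, any two clients $i,j$ can tie for the last place at any score $y$. Take $\phi=s_i(\ell_i)-s_j(\ell_j)$. The jump $q^+-q^-$ has entries $p_i$ and $-p_j$, so Theorem 3(i) applies unless

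$$p_i(s_i^{-1})'(y)=p_j(s_j^{-1})'(y).$$

If this holds for all $i,j,y$, integration gives (6). □

Speed must therefore enter such a score additively. A score $\rho_np_n\ell_n$ with unequal speed factors $\rho_n$ can oscillate.

We now turn to Clipper-Biased [25, Algorithm 4]. Take exact loss reports, empty initial queues, and average power budgets at least equal to the peak power. The queues then remain empty. The algorithm selects the $m$ largest values of $\ell_n-\lambda_cT_n$, where $T_n$ is the upload time at peak power and $\lambda_c>0$ is the price of time.

**Corollary 4.** *In this setting the following hold.*

*(a) Let $N=3$, $m=2$, and $p_1\ne p_2$, with equal static channels and no background loss. There are three strongly convex quadratics on $\mathbb R^4$ on which Clipper-Biased oscillates.*

*(b) Let the fading be i.i.d., with finite upload times and selection probabilities that are $C^1$ in $\ell$. If $1\le m<N$ and the $p_n$ are not all equal, Clipper-Biased oscillates on some convex instance.*

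*Proof.* (a) Apply Corollary 3 to the rule that selects one of clients 1 and 2. This gives quadratics $f_0,f_1,f_2$ on $\mathbb R^4$. Give client 3 the loss $f_0/p_3$ plus a large constant. It is always selected on the relevant compact set, so it plays the role of $f_0$.

(b) Let $\pi(\ell)$ be the vector of selection probabilities. It is an average of subgradients of convex functions, so its Jacobian $A$ is symmetric. Common shifts of the losses do not affect selection, so $A\mathbf1=0$.

Large losses can force any set of $m$ clients with probability close to one. Hence $\langle p,\pi(\ell)\rangle$ is not constant, and $Ap\ne0$ at some $\ell$. There the Jacobian $M=\operatorname{diag}(p)A$ of the response satisfies $M\mathbf1=0$ and $M^\top\mathbf1\ne0$, so it is not symmetric. If it were nonnegative, $\mathbf1^\top M\mathbf1=0$ would force $(M+M^\top)\mathbf1=0$, which is false. Theorem 3(ii) applies. □

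With full gradients, the example in (a) has no randomness. Its proof then also covers every sufficiently small constant learning rate, with an oscillation amplitude independent of that rate.

The original Power-of-Choice rule [7] averages the selected clients equally and is max-weight. The failure above comes from ranking by $\ell_n$ while aggregating with $p_n$.

### 4.3 Case Three: Loss-Based Selection with Power Budgets

Equation (6) suggests ranking by $p_n\ell_n$. We analyze this rule together with the virtual queues. This subsection does not use Assumption 1. It uses a constant learning rate, a closed convex model set $\mathcal W$, and no background loss.

The state in each round consists of the channel gains and a subset $\mathcal B_n$ of each client's data, possibly all of it. States are i.i.d., with positive gains. Let $f_n(w;\mathcal B_n)$ be the average loss on $\mathcal B_n$.

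An action consists of a set $S$ of $m$ clients and powers $P_n\in[0,P_{\max}]$. Let $T_n(P)$ be the upload time at the Shannon rate, and let $\bar P_n$ be the average power budget. The airtime and the budget excess of the action are

$$\tau=\sum_{n\in S}T_n(P_n),\qquad y_n=P_n\mathbf1\{n\in S\}-\bar P_n.$$

**Algorithm 1: Weighted Clipper**

Start from $w\in\mathcal W$ and $Z=0$. In each round:

1. Each client reports $\ell_n=f_n(w;\mathcal B_n)$.
2. The server chooses $P_n\in[0,P_{\max}]$ to minimize $V\lambda_cT_n(P_n)+Z_nP_n$, using the closed form in [25].
3. It selects the $m$ largest values of $Vp_n\ell_n-V\lambda_cT_n(P_n)-Z_nP_n$.
4. Each selected client takes $J$ SGD steps of size $\eta/J$ on uniform mini-batches from $\mathcal B_n$ and uploads the result $w_n$.
5. The server sets $w\leftarrow\operatorname{Proj}_{\mathcal W}\big(w+\sum_{n\in S}p_n(w_n-w)\big)$ and $Z\leftarrow(Z+y)_+$.

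Apart from the projection, there are two changes to Clipper-Biased. The score contains $p_n$, and a client trains on the data on which it reported.

A *policy* is a randomized map from states to actions with finite mean airtime. Define

$$F(w)=\sup_{\text{policies with }\mathbb Ey\le0}\ \mathbb E\Big[\sum_{n\in S}p_nf_n(w;\mathcal B_n)-\lambda_c\tau\Big].\tag{7}$$

With exact reports this has the form (5). Its uncertainty set is given by the participation rates that the network can sustain.

**Assumption 2.** *The per-sample losses are $\beta$-smooth, have gradients of norm at most $G_0$, and take values in $[0,L]$ on $\mathcal W$. Some policy has $\mathbb E\tau\le\bar\tau<\infty$ and $\mathbb Ey_n\le-s<0$ for all $n$.*

Since $F$ may be nonsmooth, we use the stationarity measure of [8]:

$$\mathcal G(w)=2\beta\|w-\tilde w\|,\qquad \tilde w=\arg\min_{w'\in\mathcal W}\{F(w')+\beta\|w'-w\|^2\}.$$

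**Theorem 4.** *Suppose Assumption 2 holds. There is a constant $C$ such that, for all $0<\eta\le1$, $V\ge1$, $J\ge1$, and $T\ge1$, Algorithm 1 satisfies*

$$\frac1T\sum_{t<T}\mathbb E\,\mathcal G(w^{(t)})^2\le C\Big(\frac1{\eta T}+\frac1V+\eta V\Big),\qquad \mathbb E\Big(\frac1T\sum_{t<T}y_n^{(t)}\Big)_+\le\frac{CV}T.\tag{8}$$

*If the losses are convex and $\mathcal W$ is bounded, the average model $\bar w$ also satisfies*

$$\mathbb EF(\bar w)-\min_{\mathcal W}F\le C\Big(\frac1{\eta T}+\eta+\frac VT+\frac1V\Big).\tag{9}$$

*Proof.* See Appendix E. □

The term $\eta V$ accounts for the feedback from the model to the queues. Taking $\eta=T^{-2/3}$ and $V=T^{1/3}$ gives the rates $O(T^{-1/3})$ and $O(T^{-2/3})$ in (8). Taking $V=1/\eta=\sqrt T$ gives $O(T^{-1/2})$ in (9).

**Remark 2.** The proof allows other action sets with $\tau\ge0$ and bounded $y$, provided the server maximizes the expression in (13) below. For example, take exact reports, allow every $|S|\le m$, and set $\tau=0$ and $y_n=\mathbf1\{n\in S\}-m/N$. The empty set gives the strict feasibility in Assumption 2, and $F=(m/N)f$. Participation queues therefore remove the solution bias of loss-based selection.

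## 5 CONCLUSION

We have characterized the schedulers under which federated training converges. Monotonicity in the losses is necessary and sufficient for a unique limit on strongly convex problems. Requiring the scheduler to settle on non-convex problems as well forces the max-weight form. A small change puts Clipper-Biased in this form and gives it a guarantee that includes the feedback between learning and scheduling.

The negative results are worst-case statements, and their instances may be poorly conditioned. They assume exact reports and a steady-state response, and they use a background loss except in the situations of Remark 1. We do not claim that the rates in Theorem 4 are optimal.

## A FROM MEAN DIRECTIONS TO SAMPLE PATHS

The maps $\mathcal Q$ and $\mathcal D$ are upper semicontinuous with nonempty compact convex values, and $\mathcal Q(r)=\{q(r)\}$ on $\mathcal O$. On a smooth instance, expanding the square in (2) shows that $\|w^{(t+1)}\|\le\|w^{(t)}\|$ when $\|w^{(t)}\|$ is large and $\eta_t$ is small. Hence every run stays in a deterministic ball.

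We say that a function $U$ *decreases at* $w$ if it is $C^1$ near $w$ and $\langle\nabla U(w),v\rangle>0$ for all $v\in\mathcal D(w)$. The set of such $w$ is open.

**Lemma 1.** *Suppose $U$ decreases at every point of a compact set $\mathcal K$. There are $\kappa>0$ and random variables $\zeta_s\in[0,\infty]$ such that, whenever $w^{(s)},\dots,w^{(t-1)}\in\mathcal K$,*

$$U(w^{(t)})-U(w^{(s)})\le\zeta_s-\kappa\sum_{i=s}^{t-1}\eta_i.\tag{10}$$

*Moreover, $\zeta_s\to0$ almost surely, and $\sup_s\zeta_s\to0$ in probability as $t_0\to\infty$. In particular, almost every run is outside $\mathcal K$ infinitely often.*

*Proof.* By compactness, $\langle\nabla U(x),v\rangle\ge2\kappa$ for some $\kappa>0$, all $x\in\mathcal K$, and all $v\in\mathcal D(x)$. Fix $x\in\mathcal K$. Apply Assumption 1 at $r(x)$ with $\epsilon\|G(x)\|\|\nabla U(x)\|\le\kappa/2$, and let $k$ be the resulting window length.

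As $w^{(t)}\to x$ and $\eta_t\to0$, the next $k$ iterates approach $x$, and $\eta_{t+i}/\eta_t\to1$ for $i\le k$. Thus, uniformly over the randomness,

$$U(w^{(t+k)})-U(w^{(t)})=-\eta_t\sum_{i=t}^{t+k-1}\langle\nabla U(x),\nabla f_0(x)+G(x)a^{(i)}+\xi^{(i)}\rangle+o(\eta_t).$$

For $w^{(t)}$ in a small ball around $x$ and small $\eta_t$, the conditional mean of this increment is at most $-\kappa\sum_{i=t}^{t+k-1}\eta_i$. Cover $\mathcal K$ by finitely many such balls. Let $\bar k$ be their largest window length and $\eta^*$ their smallest threshold for $\eta_t$.

Divide time into consecutive blocks. A block starting at $t$ is *active* if $w^{(t)}\in\mathcal K$ and $\eta_t\le\eta^*$. Its length is then the window length of the first ball containing $w^{(t)}$. All other blocks have length one.

Sum the centered increments of $U$ over the active blocks. This gives a martingale with total variance $O(\sum_t\eta_t^2)$. A stretch in $\mathcal K$ with $\eta_s\le\eta^*$ consists of complete active blocks and at most $2\bar k$ other steps. Hence (10) holds with $\zeta_s$ equal to $C\eta_s$ plus the range of the martingale after time $s$. Set $\zeta_s=\infty$ if $\eta_s>\eta^*$.

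Martingale convergence and Doob's inequality give the two limits. The last claim follows from $\sum_t\eta_t=\infty$. □

A *trap* is a compact set $\mathcal T=\{U_1\le0,\dots,U_j\le0\}$, with continuous $U_i$, such that each $U_i$ decreases at every point of $\mathcal T$ where it vanishes.

**Lemma 2.**

*(i) A run started where all $U_i<0$ stays in the trap with probability tending to one as $t_0\to\infty$. A trap of the form $\{\|w-x\|^2-\rho^2\le0\}$ contains a rest point.*

*(ii) If a continuous $U$ decreases wherever $U>0$, then $\limsup_tU(w^{(t)})\le0$ almost surely.*

*(iii) If some $U$ decreases at every point that is not a rest point, the scheduler settles.*

*(iv) If a compact set has no rest point, there is $\rho>0$, independent of $t_0$, such that almost every run staying in that set has all its tails of diameter at least $\rho$.*

*Proof.* (i) Choose $\epsilon>0$ so that $U_i$ decreases on $\mathcal T\cap\{U_i\ge-\epsilon\}$ and $U_i(w^{(0)})<-\epsilon$ for all $i$. For large $t_0$, a first exit requires some $U_i$ to rise by at least $\epsilon/2$ during a stretch in this set. Lemma 1 makes the probability of this tend to zero.

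For a ball, the map $w\mapsto w-\epsilon\mathcal D(w)$ sends the ball into itself when $\epsilon$ is small. Kakutani's fixed point theorem gives a rest point.

(ii) Apply Lemma 1 to the part of the run's bounding ball where $U\ge\epsilon$. The run leaves this set infinitely often, and on late excursions (10) gives $U\le\epsilon+o(1)$. Let $\epsilon\to0$.

(iii) Apply Lemma 1 to the bounding ball minus the open $\epsilon$-neighborhood of the closed set of rest points. Let $\epsilon\to0$.

(iv) If $0\notin\mathcal D(x)$, separation gives a linear function that decreases on a closed ball around $x$. Cover the compact set by the interiors of finitely many such balls. By Lemma 1, almost surely no tail stays in one of them. Take $\rho$ to be a Lebesgue number of the cover. □

## B PROOF OF THEOREM 1

*Part (a).* By taking limits and convex combinations, $\langle q-q',\ell-\ell'\rangle\ge-\delta$ for all $q\in\mathcal Q(\ell,G)$ and $q'\in\mathcal Q(\ell',G')$. Convexity of the losses and $q\ge0$ give

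$$\langle G(w)q,w-w'\rangle\ge\langle q,\ell(w)-\ell(w')\rangle.$$

Add the same inequality with the two points exchanged, and use the strong convexity of $f_0$. For $v\in\mathcal D(w)$ and $v'\in\mathcal D(w')$ we obtain

$$\langle v-v',w-w'\rangle\ge\mu\|w-w'\|^2-\delta.\tag{11}$$

A large ball around the origin is a trap, so a rest point $w^*$ exists. If $\delta<\infty$, take $w'=w^*$ and $v'=0$ in (11). Then $\mu\|w-w^*\|^2-\delta$ decreases wherever it is positive, and Lemma 2(ii) applies.

*Part (b).* Choose reports $(\ell,G),(\ell',G')\in\mathcal O$ whose responses satisfy $\langle q-q',\ell'-\ell\rangle>\delta'$. By density, continuity, and $d\ge2N$, we may assume that the $2N$ columns of $G$ and $G'$ are linearly independent. Fix $\epsilon>0$ so small that

$$\delta_1:=\langle q-q',\ell'-\ell\rangle-\epsilon\langle q+q',\mathbf1\rangle>\delta'.$$

Independence gives a vector $x\ne0$ with

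$$G^\top x=\ell'-\ell-\epsilon\mathbf1,\qquad G'^\top x=\ell'-\ell+\epsilon\mathbf1.$$

We construct losses that produce the first report at $0$ and the second at $x$. For the background loss set

$$g_0=-Gq,\qquad g_0'=-G'q',\qquad \ell_0=0,\qquad \ell_0'=\tfrac12\langle g_0+g_0',x\rangle.$$

The two quantities $\ell_n'-\ell_n-\langle g_n,x\rangle$ and $\ell_n-\ell_n'+\langle g_n',x\rangle$ both equal $\epsilon$ for $n\ge1$. For $n=0$, both equal $\delta_1/2$.

Choose $\mu_0=\mu$ with $\delta'<\mu\|x\|^2<\delta_1$, and choose $0<\mu_n<2\epsilon/\|x\|^2$ for $n\ge1$. Define

$$A_n(w)=\ell_n+\langle g_n,w\rangle+\tfrac{\mu_n}2\|w\|^2,\qquad B_n(w)=\ell_n'+\langle g_n',w-x\rangle+\tfrac{\mu_n}2\|w-x\|^2.$$

For some $\sigma>0$, all the differences $A_n(0)-B_n(0)$ and $B_n(x)-A_n(x)$ are at least $4\sigma$.

Put $\theta=\sigma/\|x\|$. For a small $\rho>0$, add $\theta\sqrt{\rho^2+\|w\|^2}$ to $A_0$ and $\theta\sqrt{\rho^2+\|w-x\|^2}$ to $B_0$. This changes $A_0-B_0$ by at most $\sigma$.

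Let $\chi$ be a smooth convex function with $\chi(s)=\max(s,0)$ for $|s|\ge\sigma$, and set

$$f_n=B_n+\chi(A_n-B_n).$$

This operation is convex and nondecreasing in its two arguments, and it commutes with adding a common function. Hence $f_n$ is $\mu_n$-strongly convex. Its gradient is Lipschitz because $A_n-B_n$ has a bounded gradient and both functions have bounded Hessians.

In neighborhoods independent of $\rho$, we have $f_n=A_n$ near $0$ and $f_n=B_n$ near $x$. Since $g_0+Gq=0$, upper semicontinuity shows that, on the sphere $\|w\|=\rho$, every $v\in\mathcal D(w)$ satisfies

$$v=\frac{\theta w}{\sqrt2\,\rho}+o(1)\quad\text{as }\rho\to0.$$

Thus the ball of radius $\rho$ around $0$ is a trap for small $\rho$. The same holds around $x$. Take $\rho$ small enough that the balls are more than $\sqrt{\delta'/\mu}$ apart, and apply Lemma 2(i).

*Dependence on gradients.* Suppose $\delta=0$. Along a line parallel to the $n$th loss axis, the sets $\{q_n:q\in\mathcal Q(\ell,G)\text{ for some }G\}$ are ordered. All but countably many of them are therefore singletons. Fubini's theorem proves the last claim. □

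## C PROOF OF THEOREM 2

A set of pairs $(\ell,q)$ is *cyclically monotone* if $\sum_i\langle q^i,\ell^{i+1}-\ell^i\rangle\le0$ for every finite cycle of its elements. We use two published results.

- A nonempty set of pairs is cyclically monotone if and only if it lies in the subdifferential of a closed proper convex function [20, Theorem 24.8].
- A monotone map on a convex domain with finitely many values is cyclically monotone [3, 21].

By the first result and convex conjugacy, a scheduler is max-weight exactly when its pairs $(\ell,q(\ell,G))$ are cyclically monotone.

*Sufficiency.* Suppose (4) holds. Then $\delta=0$, so the scheduler is reproducible. The convex function $W(\ell)=\sup_q\{\langle q,\ell\rangle-c(q)\}$ is finite and Lipschitz, and $\mathcal Q(\ell,G)\subseteq\partial W(\ell)$. Smoothness of the losses gives a constant $\rho>0$ such that

$$F(w')\ge F(w)+\langle v,w'-w\rangle-\tfrac\rho2\|w'-w\|^2\quad\text{for all }v\in\mathcal D(w).\tag{12}$$

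In particular, $F+\frac\rho2\|\cdot\|^2$ is convex. The envelope $U(w)=\min_{w'}\{F(w')+\rho\|w'-w\|^2\}$ therefore has a unique minimizer $\hat w$. It is $C^1$ with $\nabla U(w)=2\rho(w-\hat w)$, and $w$ is stationary for $F$ exactly when $\hat w=w$ [8].

Since $F(w)-F(\hat w)\ge\rho\|w-\hat w\|^2$, inequality (12) gives

$$\langle\nabla U(w),v\rangle\ge\rho^2\|w-\hat w\|^2\quad\text{for all }v\in\mathcal D(w).$$

Thus every rest point is stationary.

If $w$ is not a rest point, there are a unit vector $e$ and $\kappa>0$ such that $\langle v,e\rangle\ge\kappa$ for all mean directions at nearby points. Applying (12) at $w-se$ gives $F(w-se)\le F(w)-\kappa s+\rho s^2/2$ for small $s>0$. Hence $\hat w\ne w$, so $w$ is not stationary and $U$ decreases at $w$. Lemma 2(iii) shows that the scheduler settles.

*Necessity.* Suppose the scheduler is reproducible but not max-weight. Then $\delta=0$, and there is a cycle of pairs $(\ell^i,q^i)$, $i\in\mathbb Z/k\mathbb Z$, for which the numbers $s_i=\langle q^i,\ell^{i+1}-\ell^i\rangle$ have mean $\bar s>0$.

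Let $\varphi:[0,1]\to[0,1]$ be smooth and nondecreasing, equal to zero near $0$ and one near $1$. For $\theta\in[i,i+1]$ define

$$\Gamma(\theta)=\ell^i+\varphi(\theta-i)(\ell^{i+1}-\ell^i),\qquad \sigma(\theta)=s_i\varphi'(\theta-i).$$

Monotonicity gives $\langle q,\Gamma'(\theta)\rangle\ge\sigma(\theta)$ for every $G$ and every $q\in\mathcal Q(\Gamma(\theta),G)$. Since $\sigma$ has mean $\bar s$, there is a periodic function $\Gamma_0$ with $\Gamma_0'=\bar s-\sigma$.

Let $D(w)$ be the squared distance to the unit circle in the first two coordinates. Let $\theta(w)$ be the angle in that plane, scaled to period $k$. On a neighborhood of $\mathcal T=\{D\le1/4\}$ set

$$f_n=\Gamma_n\circ\theta,\qquad f_0=\Gamma_0\circ\theta+D.$$

Use a smooth cutoff to make every loss equal to $\|w\|^2$ away from this neighborhood. This gives a smooth instance.

On $\mathcal T$, every mean direction has the form $\alpha\nabla\theta+\nabla D$ with $\alpha\ge\bar s$. The two gradients are orthogonal, $\nabla\theta$ never vanishes, and $\nabla D\ne0$ on the boundary. Hence $\mathcal T$ is a trap without rest points, and the scheduler oscillates.

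*Finitely many values.* Suppose $\delta=0$ and the response has finite range. For each $\ell$, choose a value $\tilde q(\ell)$ of the response that lies in $\mathcal Q(\ell,0)$. This map is monotone with finite range. By the two cited results, $\tilde q(\ell)\in\partial W(\ell)$ for some convex $W$. For any $q\in\mathcal Q(\ell,G)$ and any $h$, monotonicity gives

$$W(\ell+h)-W(\ell)=\int_0^1\langle\tilde q(\ell+sh),h\rangle\,ds\ge\langle q,h\rangle.$$

Thus $q\in\partial W(\ell)$, and the scheduler is max-weight. □

## D PROOF OF THEOREM 3

In both cases the client losses are

$$f_n(w)=\ell_n+\langle g_n,w\rangle+\tfrac12w^\top H_nw,\qquad H_n\succ0,$$

so that $r(0)=r_0$. We choose orthonormal vectors $e_1,e_2$ and write $w=(w_1,w_2,w_\perp)$ accordingly. A stiff background loss keeps $w_\perp$ small. By Lemma 2(i), it suffices to construct a trap that has no rest point and has a point where all its inequalities are strict.

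### D.1 Case (i)

*Choice of the plane.* Put $\bar q=(q^++q^-)/2$ and $b=G(q^+-q^-)/2\ne0$. The gradient of $\phi(r(w))$ at zero is

$$\nu=G\,\partial_\ell\phi+\sum_nH_n\partial_{g_n}\phi.$$

We can make $b$ and $\nu$ linearly independent. If $\partial_G\phi=0$, this follows from the hypothesis and the rank of $G$. Otherwise, some $H_n\partial_{g_n}\phi$ ranges over an open set as $H_n$ varies.

The quadratic form $e\mapsto\langle b,e\rangle\langle\nu,e\rangle$ then has one negative eigenvalue, one positive eigenvalue, and a kernel of dimension $d-2\ge2$. Mix the two eigenvectors with two orthogonal kernel vectors. This gives orthonormal $e_1,e_2$ and a small $\kappa>0$ such that, in these coordinates,

$$b_1\nu_1=-4\kappa,\qquad b_2\nu_2=2\kappa.$$

*The background loss.* For large $K$ and small $\epsilon$, let

$$f_0(w)=-\langle G\bar q,w\rangle+\frac1{2\epsilon}\left(4w_1^2+w_2^2+K\|w_\perp\|^2\right).$$

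Write $w=\epsilon\bar w$. As $\epsilon\to0$, uniformly for bounded $\bar w$, every mean direction is

$$v=(4\bar w_1,\bar w_2,K\bar w_\perp)+ub+o(1)$$

for some $u\in[-1,1]$. Whenever $\phi(r(w))/\epsilon=\langle\nu,\bar w\rangle+o(1)$ is nonzero, $u$ equals its sign.

Introduce the linear coordinates

$$x_1=-4\bar w_1/b_1,\qquad x_2=-\bar w_2/b_2,\qquad y=x_1-2x_2,\qquad z=x_2-x_1/4.$$

Then $\langle\nu,\bar w\rangle=\kappa y+\langle\nu,\bar w_\perp\rangle$. Let a dot denote the derivative as $\bar w$ moves along $-v$. Up to $o(1)$,

$$\dot x_1=4(u-x_1),\quad \dot x_2=u-x_2,\quad \dot y=2u-7y-12z,\quad \dot z=\tfrac32y+2z.$$

*The trap.* Define

$$\mathcal T=\left\{x_1^2\le4,\ \ x_2^2\le4,\ \ \|\bar w_\perp\|\le2\|b\|/K,\ \ y^2+z^2\ge1/400\right\}.$$

All inequalities are strict at $x_1=1$, $x_2=0$, $\bar w_\perp=0$. Since $|u|\le1$, motion is strictly inward on the first three boundaries for small $\epsilon$.

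Given $\epsilon'>0$, take $K$ large and then $\epsilon$ small. On $\mathcal T$ we then have $u=\operatorname{sign}y$ whenever $|y|>\epsilon'$, so $uy\ge|y|-2\epsilon'$. On the inner boundary, $|y|,|z|\le1/20$, and therefore

$$y\dot y+z\dot z=2uy+2z^2-7y^2-\tfrac{21}2yz+o(1)\ge|y|+2z^2-4\epsilon'-o(1).$$

This is at least $1/200-4\epsilon'-o(1)$, which is positive for small $\epsilon'$. Thus $\mathcal T$ is a trap.

At a rest point in $\mathcal T$, both $x_1$ and $x_2$ would equal $u+o(1)$. Then $uy=-u^2+o(1)$, so $u^2\le2\epsilon'+o(1)$. This would put $(y,z)$ strictly inside the excluded disc. Hence $\mathcal T$ has no rest point.

### D.2 Case (ii)

*The Jacobian.* The Jacobian of $w\mapsto G(w)q(r(w))$ at zero is

$$M=G(\partial_\ell q)G^\top+\sum_nK_nH_n,\qquad K_n=q_nI+G\,\partial_{g_n}q.$$

We first allow semidefinite $H_n$ and arrange that $M$ is neither symmetric nor nonnegative. If $\partial_Gq=0$, take all $H_n=0$. This works because $G^\top$ is onto.

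Otherwise, some $G\,\partial_{g_n}q$ is nonzero and has rank less than $d$. Then $K_n$ is not scalar, so $K_nu$ and $u$ are independent for some vector $u$. The matrix $(K_nu)u^\top$ is neither symmetric nor nonnegative, and both properties persist under small perturbations. Take $H_n$ to be a large multiple of $uu^\top$, and take the other Hessians to be zero.

In both cases, $M$ and $M^\top$ vanish on the orthogonal complement of a space of dimension at most $N+1$. Since $d\ge N+2$, there is a unit vector $h$ with $Mh=M^\top h=0$.

*Choice of the plane.* Let $S=(M-M^\top)/2$. Choose a unit vector $e_1\perp h$ with $e_1^\top Me_1=-\alpha<0$ and $\sigma=\|Se_1\|>0$. This is possible because the first condition holds on an open set and the second fails only on a proper subspace. For small $s>0$ put

$$e_2=s\,Se_1/\sigma+\sqrt{1-s^2}\,h.$$

Then $e_1,e_2$ are orthonormal. Let $M_{12}$ be the compression of $M$ to their span. Its skew part has off-diagonal entries $\pm s\sigma$. Its symmetric part is

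$$\Sigma=\begin{pmatrix}-\alpha&s\alpha_1\\s\alpha_1&s^2\alpha_2\end{pmatrix},$$

where $\alpha_1,\alpha_2$ do not depend on $s$.

Fix $C>\max\{0,\alpha_2+\alpha_1^2/\alpha\}$ and let $H=Cs^2\operatorname{diag}(-2,1)-\Sigma$. For small $s$, we have $H\succ0$. The matrix $B=H+M_{12}$ has trace $-Cs^2<0$ and discriminant $9C^2s^4-4s^2\sigma^2<0$. Its eigenvalues are therefore nonreal with negative real parts.

Keep $H,e_1,e_2$ fixed, and add a small positive multiple of $I$ to every $H_n$. The updated matrix $B$ retains this property, and the client losses become strongly convex.

*The background loss.* Fix $R>2\|B\|$. With $w_{12}=(w_1,w_2)$, let

$$f_0(w)=-\langle Gq(r_0),w\rangle+\tfrac12w_{12}^\top Hw_{12}+\tfrac R2(\|w_{12}\|-\epsilon)_+^2+\tfrac K2\|w_\perp\|^2.$$

This function is strongly convex with a Lipschitz gradient. Write $w=\epsilon\bar w$ and $x=(\bar w_1,\bar w_2)$. The planar part of $v/\epsilon$ is

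$$(B+\psi(x)I)x+O(\|\bar w_\perp\|)+o(1),\qquad \psi(x)=R(1-1/\|x\|)_+.$$

The remaining part is $K\bar w_\perp+(M\bar w)_\perp+o(1)$.

*The trap.* Let $P\succ0$ solve $B^\top P+PB=-I$. Choose $\rho>0$ so that the ellipse $x^\top Px\le\rho$ lies inside the unit disc. For $K\ge4\|M\|$ define

$$\mathcal T=\left\{\|x\|\le2,\ \ x^\top Px\ge\rho,\ \ \|\bar w_\perp\|\le4\|M\|/K\right\}.$$

On the third boundary, motion is strictly inward because $\|M\bar w\|\le3\|M\|$. For the other two, first ignore the error terms. On $\|x\|=2$, we have $\psi=R/2>\|B\|$, so $\|x\|$ decreases. On the inner ellipse, $\psi=0$, so $x^\top Px$ increases at rate $\|x\|^2$.

Since $B$ has no real eigenvalue, $\|(B+\psi(x)I)x\|$ has a positive minimum on the planar annulus. All these strict inequalities survive the error terms if $K$ is large and then $\epsilon$ is small. Thus $\mathcal T$ is a trap without rest points. Its inequalities are strict at $\|x\|=3/2$, $\bar w_\perp=0$. □

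## E PROOF OF THEOREM 4

Write $z=Z/V$, let $Y$ bound $\|y\|$, and use a superscript $+$ for the next round. Then $z^+=(z+y/V)_+$. Constants $C$ below do not depend on $\eta,V,J,T$.

*The joint potential.* Steps 2 and 3 of Algorithm 1 attain the maximum in

$$\Psi(w,z)=\mathbb E\max_{S,P}\Big[\sum_{n\in S}p_nf_n(w;\mathcal B_n)-\lambda_c\tau-\langle z,y\rangle\Big].\tag{13}$$

Mixtures of policies are policies, and Assumption 2 provides a strictly feasible one. Lagrange duality therefore gives $F(w)=\min_{z\ge0}\Psi(w,z)$. The strictly feasible policy also gives

$$\Psi(w,z)\ge-\lambda_c\bar\tau+s\|z\|.\tag{14}$$

Put $C_1=L+\lambda_c\bar\tau$. Since $F\le L$, every minimizing multiplier $z^*(w)$ has norm at most $C_1/s$.

Let $g=\sum_{n\in S}p_n\nabla f_n(w;\mathcal B_n)$ for the chosen action. Evaluating the same action at another point $(w',z')$ gives

$$\Psi(w',z')\ge\Psi(w,z)+\mathbb E_t[\langle g,w'-w\rangle-\langle y,z'-z\rangle]-\tfrac\beta2\|w'-w\|^2.\tag{15}$$

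Every local iterate is within $\eta G_0$ of $w$. Hence $w^+=\operatorname{Proj}_{\mathcal W}(w-\eta u)$ for a vector $u$ with

$$\|u\|\le G_0,\qquad\|\mathbb E_t(u-g)\|\le\beta\eta G_0.\tag{16}$$

*The queues.* By (13) and (14), the chosen action satisfies $\mathbb E_t\langle z,y\rangle\le C_1-s\|z\|$. We use an exponential drift argument as in [9]. Let $R=\sqrt{1+\|z\|^2}$. Concavity of the square root gives

$$R^+-R\le\Delta:=\frac{\langle z,y\rangle}{RV}+\frac{Y^2}{2RV^2}.$$

We have $|\Delta|\le(Y+Y^2)/V$. Also, $\mathbb E_t\Delta\le-s/(2V)$ when $R$ exceeds a constant. Use $e^x\le1+x+x^2$ for $|x|\le1$. For a small constant $\kappa>0$, this gives

$$\mathbb E_te^{\kappa R^+}\le\Big(1-\frac{\kappa s}{4V}\Big)e^{\kappa R}+\frac CV.$$

Consequently, $\sup_t\mathbb E\|z^{(t)}\|^2\le C$. Since $\sum_{t<T}y_n^{(t)}\le Vz_n^{(T)}$, the second bound in (8) follows.

*Stationarity.* Define

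$$\Lambda(w,z)=\min_{w'\in\mathcal W,\ z'\ge0}\left\{\Psi(w',z')+\beta\|w'-w\|^2+\beta\eta V\|z'-z\|^2\right\}.$$

Let $(\hat w,\hat z)$ attain the minimum, and put $D=\|\hat w-w\|$. Use this same pair in the next round. Since projections are nonexpansive,

$$\Lambda^+\le\Lambda+2\beta\eta[\langle u,\hat w-w\rangle-\langle y,\hat z-z\rangle]+\beta\eta^2G_0^2+\beta\eta Y^2/V.$$

We have $\Psi(\hat w,\hat z)-\Psi(w,z)\le-\beta D^2$. By (15) and (16), the conditional mean of the bracket is therefore at most

$$-\tfrac\beta2D^2+\beta\eta G_0D\le-\tfrac\beta4D^2+\beta\eta^2G_0^2.$$

Initially $\Lambda\le L$, and always $\Lambda\ge-\lambda_c\bar\tau$. Summing over the rounds gives

$$\frac1T\sum_{t<T}\mathbb ED_t^2\le C\Big(\frac1{\eta T}+\eta+\frac1V\Big).\tag{17}$$

It remains to compare $\hat w$ with $\tilde w$. By (7), the function $F+\beta\|\cdot-w\|^2$ is $\beta$-strongly convex. Moreover,

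$$F(\hat w)+\beta\|\hat w-w\|^2\le\Lambda(w,z)\le F(\tilde w)+\beta\|\tilde w-w\|^2+\beta\eta V\|z^*(\tilde w)-z\|^2.$$

Thus $\|\hat w-\tilde w\|^2\le2\eta V\|z^*(\tilde w)-z\|^2$, and its expectation is at most $C\eta V$. Together with (17) and $\eta\le\eta V$, this proves the first bound in (8).

*Convex losses.* In this case $F$ is convex, and (15) holds without its quadratic term. Let $w^*$ minimize $F$ on $\mathcal W$, and put

$$E=\|w-w^*\|^2+\eta V\|z-z^*(w^*)\|^2.$$

Expand both squares, and use (15), (16), the boundedness of $\mathcal W$, and $\Psi(w,z)\ge F(w)$. This gives

$$\mathbb E_tE^+\le E-2\eta\big(F(w)-F(w^*)\big)+C\eta(\eta+1/V).$$

Initially $E\le C(1+\eta V)$. Summing over the rounds and applying Jensen's inequality proves (9). □
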